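# Critical slowdown of the heat-bath dynamics for the mean field random-cluster model with q > 2

Claude

*Autonomous unpublished manuscript*

## Abstract

The heat-bath dynamics samples from the random-cluster model by updating one edge at a time. On the complete graph, with edge parameter $p=\lambda/n$ and cluster weight $q>2$, Blanca [1] bounded its mixing time by $O(n^2\log n)$ for $\lambda<2$. Later work found a threshold $\lambda_s$, between $2$ and the critical point $\lambda_c$, just above which mixing is exponentially slow.

We determine how far the $O(n^2\log n)$ bound extends into the sub-critical phase. For every fixed real $q>2$, the dynamics needs $\Omega(n^{7/3})$ steps at $\lambda=\lambda_s$, and this is tight. More generally, let $\lambda=\lambda(n)$ lie in a compact subset of $[1,\lambda_c)$. Then the mixing time is $O(n^2\log n)$ if and only if $\lambda_s-\lambda=\Omega(1/\log^2 n)$. We find its order for all such $\lambda\le\lambda_s$, and the order of its exponential growth rate above $\lambda_s$.

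## 1 Problem and Motivation

The *random-cluster model* is a family of random graphs that includes the Erdős–Rényi model and the edge representations of the Ising and Potts models. We study it on the complete graph $K_n=(V,E)$, the *mean field* case. For $p\in(0,1)$ and $q\ge1$, a configuration $A\subseteq E$ has probability

$$\pi(A)\propto v^{|A|}q^{c(A)},\qquad v=\frac{p}{1-p},$$

where $c(A)$ counts the components of $(V,A)$.

When $q>2$ and $p=\lambda/n$, a giant component appears at $\lambda_c=2\frac{q-1}{q-2}\log(q-1)$. For fixed $\lambda<\lambda_c$, all components have size $O(\log n)$ with high probability [4].

### 1.1 The heat-bath dynamics

Write $A+e$ and $A-e$ for $A\cup\{e\}$ and $A\setminus\{e\}$. One step of the dynamics from $A$ has two parts:

1. Pick a uniformly random edge $e\in E$.
2. Move to $A+e$ with probability $p_e(A)$, and to $A-e$ otherwise. Here $p_e(A)=p$ if the endpoints of $e$ are connected in $A-e$, and $p_e(A)=\hat p:=v/(v+q)$ if they are not.

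This chain is reversible with respect to $\pi$. Blanca [1] gave an $O(n^2\log n)$ bound on its mixing time, in a range which for $q>2$ is $\lambda<2$. He suggested that tight bounds elsewhere would also need a direct analysis of the chain. We carry out such an analysis and locate the point at which his bound stops being true.

## 2 Background and Related Work

### 2.1 Markov chain convergence

The *mixing time* $t_{mix}$ is the number of steps after which the total variation distance to $\pi$ is at most $1/4$ from every initial state. A sequence of chains has *cutoff* if the worst-case distance falls from $1-o(1)$ to $o(1)$ within $o(t_{mix})$ steps [10].

Our proofs use continuous time, in which each of the $M=\binom n2$ edges is updated at rate one. For $T=\Omega(1)$, the number of steps by time $T$ lies in $[MT/2,2MT]$ with probability $1-o(1)$.

In the *monotone coupling*, all copies of the chain share the update times and a uniform random number for each update. The edge is included when that number is at most $p_e$. This preserves inclusion, also when the larger copy uses a larger $p$. If all copies coalesce by time $T\ge1$ with probability at least $\rho$, then independent repetition gives

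$$t_{mix}=O(n^2T/\rho).\tag{1}$$

For lower bounds we use the Dirichlet form

$$\mathcal E(f)=\sum_A\pi(A)\sum_{e\in A}(1-p_e(A))\,\big(f(A)-f(A-e)\big)^2.$$

Let $U$ be an increasing set of configurations, and let $f\not\equiv0$ vanish outside $U$. The time $\tau$ at which the chain started from $E$ leaves $U$ satisfies

$$\Pr[\tau\le T]\le T\,\mathcal E(f)/\pi(f^2).\tag{2}$$

Indeed, from the quasi-stationary distribution of $U$ the exit time is exponential, with rate the minimum of $\mathcal E(f)/\pi(f^2)$ over such $f$. By monotonicity, the chain from $E$ exits no earlier.

### 2.2 Previous Work

For $q>2$, define

$$\Lambda(\theta)=\frac1\theta\log\frac{1+(q-1)\theta}{1-\theta},\qquad \lambda_s=\min_{0<\theta<1}\Lambda(\theta).$$

Then $2<\lambda_s<\lambda_c<q$. Blanca and Sinclair [2] analyzed the non-local Chayes–Machta dynamics. They deduced that the heat-bath dynamics mixes in $\tilde O(n^4)$ steps for fixed $\lambda\notin[\lambda_s,q]$, and needs $e^{\Omega(\sqrt n)}$ steps for fixed $\lambda\in(\lambda_s,q)$. Blanca, Sinclair and Zhang [3] reduced the first bound to $\tilde O(n^3)$. Gheissari, Lubetzky and Peres [9] raised the second to $e^{\Omega(n)}$.

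The closest results at $\lambda_s$ concern other chains and integer $q\ge3$. Cuff et al. [6] showed that the Glauber dynamics on Potts spins mixes there in $\Theta(n^{4/3})$ steps, with a scaling window of width $n^{-2/3}$. Galanis, Štefankovič and Vigoda [8] showed that the Swendsen–Wang dynamics mixes in $\Theta(n^{1/3})$ steps.

These results suggest our exponents but do not imply them. Ullrich's comparison [13] says only that the heat-bath dynamics needs about as many single-edge steps to relax as Swendsen–Wang needs global steps. To our knowledge, no lower bound beyond the coupon collector bound $\Omega(n^2\log n)$ was known for the heat-bath dynamics at any $\lambda\le\lambda_s$.

## 3 Approach and Uniqueness

### 3.1 Results

**Theorem 1.** *Fix a real $q>2$ and $\bar\lambda\in(\lambda_s,\lambda_c)$. Let $p=\lambda/n$ with $\lambda=\lambda(n)\in[1,\bar\lambda]$, and put $\varepsilon=|\lambda-\lambda_s|$. The following hold for large $n$, with positive constants depending only on $q$ and $\bar\lambda$.*

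*(i) If $\lambda\le\lambda_s-n^{-2/3}$, then $t_{mix}=\Theta\big(n^2(\log n+\varepsilon^{-1/2})\big)$.*

*(ii) If $\varepsilon\le n^{-2/3}$, then $t_{mix}=\Theta(n^{7/3})$, and there is no cutoff.*

*(iii) If $\lambda\ge\lambda_s+n^{-2/3}$, then $c\,n^{7/3}e^{cn\varepsilon^{3/2}}\le t_{mix}\le C\,n^{7/3}e^{Cn\varepsilon^{3/2}}$.*

**Corollary 2.** *In the setting of Theorem 1, $t_{mix}=O(n^2\log n)$ if and only if $\lambda_s-\lambda=\Omega(1/\log^2n)$.*

Every exponent in $(2,7/3]$ occurs below the threshold: for $0<\gamma\le2/3$, the choice $\lambda=\lambda_s-n^{-\gamma}$ gives $t_{mix}=\Theta(n^{2+\gamma/2})$.

### 3.2 Methods

The analyses in [6, 8] follow the sizes of the color classes, which form a Markov chain. For the heat-bath dynamics, neither the edge count nor the list of component sizes is Markovian. The drift of the giant component depends on its bridges, and hence on its history.

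We avoid computing this drift. At $\lambda_s+\delta$, an equilibrium calculation shows that a giant component is protected by a barrier of height $\Omega(n\delta^{3/2})$. At $\lambda_s-\delta$, monotonicity forces the edge count to fall at a definite speed. Changing the parameter by $O(\delta)$ for time $T$ costs relative entropy $O(n\delta^2T)$, so each estimate carries across the threshold. The cost matches the barrier at $T=\delta^{-1/2}$.

From now on we redefine $\lambda$ by $p=1-e^{-\lambda/n}$, so that $1+v=e^{\lambda/n}$. This increases $\lambda$ by $O(1/n)$. Theorem 1 is unaffected, since its cases agree up to constants at their boundaries and $\bar\lambda$ can be enlarged slightly. The letters $c,C$ denote positive constants that may change from line to line, and $n$ is large. Put

$$a(\theta)=\theta+\frac{1-\theta}q,\qquad \sigma_q(z)=\frac{e^z-1}{e^z+q-1}.$$

**Lemma 3.** *The function $\Lambda$ has a unique minimizer $\theta_s\in(0,1)$, and $\Lambda''(\theta_s)>0$. The number $a_s=a(\theta_s)$ satisfies*

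$$a_s>\tfrac12,\qquad \lambda_s(1-a_s)<\min\{2,q-1\}.\tag{3}$$

*Moreover, if $0\le\delta\le1$ and $1\le\lambda\le\lambda_s-\delta$, then*

$$\theta-\sigma_q(\lambda\theta)\ge c\,\theta\big(\delta+(\theta-\theta_s)^2\big)\qquad(0\le\theta\le1).\tag{4}$$

*Proof.* We have $\Lambda(\theta)=q-\frac12q(q-2)\theta+O(\theta^2)$ near $0$, and $\Lambda(\theta)\to\infty$ as $\theta\to1$. So there is an interior minimizer $\theta_s$.

The function $\theta(\Lambda(\theta)-\lambda_s)$ vanishes at $0$ and at $\theta_s$. Its critical points are the solutions of

$$a(\theta)(1-a(\theta))=\frac{q-1}{q\lambda_s}.$$

One solution is $\theta_s$, and Rolle's theorem gives a smaller one. Thus $\theta_s$ is the larger of two distinct roots of a quadratic. This proves uniqueness, $\Lambda''(\theta_s)>0$ and $a_s>1/2$. It also gives $\lambda_s(1-a_s)=(q-1)/(qa_s)<2(q-1)/q$, which implies (3).

It follows that $\Lambda(\theta)-\lambda_s\ge c(\theta-\theta_s)^2$ on $(0,1)$. Now $\theta=\sigma_q(\theta\Lambda(\theta))$, and $\sigma_q$ is increasing with $\sigma_q'\ge c$ on $[0,q+1]$. Hence the left side of (4) is at least $c\min\{1,\theta(\Lambda(\theta)-\lambda)\}$, and (4) follows. ∎

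**Lemma 4.** *Consider the random-cluster model on any complete graph, with the above $p$ and cluster weight $q'\ge1$. Condition on the graph obtained by deleting a vertex $x$. Then $x$ is joined to the components $\mathcal C$ of that graph independently, with probabilities $\sigma_{q'}(\lambda|\mathcal C|/n)$.*

*Proof.* The weight of the edges at $x$ factors over these components. The empty set of edges to $\mathcal C$ has weight $1$. The nonempty sets have total weight $((1+v)^{|\mathcal C|}-1)/q'$. ∎

Let $X_t$ be the chain started from $E$. Let $Y_t$ start from $\emptyset$ and use the same randomness, but always with $\hat p$ in place of $p_e$. Then $Y_t$ is an Erdős–Rényi graph at each time, and every copy of the heat-bath chain lies between $Y_t$ and $X_t$. We allow $\lambda$ to follow a deterministic schedule.

**Lemma 5.** *Let $P,P'$ be the laws of $(X_t,Y_t)_{t\le T}$ under piecewise constant schedules $\lambda_t,\lambda_t'\in[1,q]$. For every event $\mathcal A$,*

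$$P(\mathcal A)\log\frac1{P'(\mathcal A)}\le\log2+Cn\int_0^T(\lambda_t-\lambda_t')^2\,dt.$$

*Proof.* An update puts its edge in both graphs, in $X$ only, or in neither. The probabilities are $\hat p$, $p_e-\hat p$ and $1-p_e$. Whether the second is zero depends only on the current state.

Each nonzero probability is $\Omega(1/n)$ and has derivative $O(1/n)$ in $\lambda$. Bounding relative entropy by the $\chi^2$ divergence, an update at time $t$ contributes $O((\lambda_t-\lambda_t')^2/n)$. Updates occur at rate $M$, so the chain rule bounds the relative entropy of $P$ with respect to $P'$ by the integral term. The claim follows by projecting onto the indicator of $\mathcal A$. ∎

### 3.3 Proof of the Lower Bounds

**Proposition 6.** *There are constants $\theta_1,\delta_0,c,K>0$ with the following property. Let $U$ be the set of configurations having a component with at least $\theta_1n$ vertices, and let $\tau$ be the time at which $X_t$ leaves $U$. If $\lambda=\lambda_s+\delta$ and $Kn^{-2/3}\le\delta\le\delta_0$, then for all $T>0$,*

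$$\Pr[\tau\le T]\le T\sqrt\delta\,e^{-cn\delta^{3/2}}.$$

We use the coloring of Bollobás, Grimmett and Janson [4]. Sample $A\sim\pi$, and independently color each component red with probability $1/q$ and blue otherwise. The joint weight is $v^{|A|}(q-1)^{\#\text{blue components}}$.

Let $R$ be the number of red vertices. Given a red set of size $r$, the red graph is $G(r,p)$. The blue graph is an independent random-cluster configuration with cluster weight $q-1$ on $k=n-r$ vertices. If $Z_k$ denotes its partition function, then

$$w_r:=\Pr[R=r]\propto\binom nr(1+v)^{\binom r2}Z_k.$$

Put $r_*=\lfloor a_sn\rfloor$ and

$$\bar m(r)=p\binom r2+\frac{v}{v+q-1}\binom{n-r}2.$$

Since $q>2$, the increments of $\bar m$ lie between two positive constants for $r\ge n/2$.

**Lemma 7.** *There are constants $\eta_0,\delta_0,c_1,c_2,C_1>0$ such that the following hold for $\lambda=\lambda_s+\delta$ and $n^{-2/3}\le\delta\le\delta_0$.*

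*(a) If $|r-a_sn|\le\eta_0n$, then $\log(w_{r+1}/w_r)\ge c_1\delta-C_1(r-r_*)^2/n^2$.*

*(b) If $(a_s-\eta_0)n\le r,r'\le n$, then*

$$\Pr\Big[\,\big||A|-\bar m(r)\big|\ge|\bar m(r')-\bar m(r)|\;\Big|\;R=r\Big]\le Ce^{-c_2(r-r')^2/n}.$$

*Proof.* By (3), we can choose $\eta_0$ so that $[a_s-\eta_0,a_s+\eta_0]\subset(1/2,1)$ and

$$\lambda k/n\le(1-\eta_0)\min\{2,q-1\}$$

whenever $r\ge(a_s-\eta_0)n$ and $\lambda\le\lambda_s+\eta_0$. Take $\delta_0\le\eta_0/2$ with $\lambda_s+\delta_0\le\bar\lambda$.

For $z\ge0$ we have $\sigma_{q-1}(z)\le z/\min\{2,q-1\}$. This follows from concavity if $q\le3$, and from $\sigma_{q-1}(z)\le\tanh(z/2)$ otherwise. By Lemma 4, the component $\mathcal C_y$ of a blue vertex $y$ therefore satisfies $\mathrm E|\mathcal C_y|\le1+(1-\eta_0)\mathrm E|\mathcal C_y|$. Thus

$$\mathrm E|\mathcal C_y|\le1/\eta_0.\tag{5}$$

(a) A given blue vertex is isolated with probability $(q-1)Z_{k-1}/Z_k$. Hoeffding's lemma gives $1-\sigma_{q-1}(z)\ge\exp(-z/(q-1)-z^2/8)$. By Lemma 4, Jensen's inequality and (5),

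$$\frac{(q-1)Z_{k-1}}{Z_k}\ge\exp\Big(-\frac{\lambda k}{(q-1)n}-\frac Cn\Big).$$

Define $\theta$ by $r/n=a(\theta)$. Then

$$\log\frac{w_{r+1}}{w_r}=\log\frac{k}{r+1}+\frac{\lambda r}n+\log\frac{Z_{k-1}}{Z_k}\ge\theta\big(\lambda-\Lambda(\theta)\big)-\frac Cn.$$

Here $\theta$ is bounded away from $0$ and $1$. Expanding $\Lambda$ at its minimum proves (a), since $\delta\ge n^{-2/3}$ absorbs the term $C/n$.

(b) In the blue graph, the expected number of edges is the expected sum of the heat-bath probabilities. By (5), $\mathrm E[\,|A|\mid R=r]=\bar m(r)+O(1)$.

The same reasoning applies after replacing $v$ by $ve^t$, provided $|t|$ is at most a small constant. This replacement tilts the conditional law by $e^{t|A|}$, so

$$\frac{d}{dt}\log\mathrm E\big[e^{t|A|}\mid R=r\big]=\bar m(r)+O(n|t|+1).$$

By integration and Chernoff's bound, a deviation of size $j\le n$ has probability at most $Ce^{-cj^2/n}$. Finally, $|\bar m(r')-\bar m(r)|\ge c|r'-r|$. ∎

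*Proof of Proposition 6.* Choose $\eta\in(0,\eta_0/2]$ with $2\eta C_1\le c_2$, and define $\theta_1\in(0,\theta_s)$ by $a(\theta_1)=a_s-\eta$.

If $A\in U$ and its largest component is red, the conditional mean of $R/n$ is at least $a_s-\eta$. Since $R/n\le1$, the event $R\ge(a_s-2\eta)n$ then has conditional probability at least $\eta$. So for every set $\mathcal B$ of configurations,

$$\pi(U\cap\mathcal B)\le\frac q\eta\sum_{r\ge(a_s-2\eta)n}w_r\Pr[A\in\mathcal B\mid R=r].\tag{6}$$

We also need a standard large deviation bound [11]. Fix $d>1$, let $\rho>0$ solve $\rho=1-e^{-d\rho}$, and fix $\rho'<\rho$. Then $G(r,d/r)$ has a component of size at least $\rho'r$ with probability $1-e^{-\Omega(r)}$.

The equation $\Lambda(\theta_s)=\lambda_s$ can be written as $\theta_s=a_s(1-e^{-\lambda_s\theta_s})$. Hence the giant component of $G(r_*,\lambda_s/n)$ has about $\theta_sn$ vertices. By monotonicity and the continuity of $\rho$ in $d$, for every $r\ge r_*$ the red graph has a component of size at least $\theta_1n$, except with probability $e^{-cn}$. Allowing the deletion of one edge multiplies this probability by at most $1+vM=O(n)$. Thus

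$$\Pr[A-e\notin U\text{ for some }e\in E\mid R=r]\le e^{-cn}\qquad(r\ge r_*).\tag{7}$$

Let $\ell=\lfloor c_3n\sqrt\delta\rfloor$. Take $c_3$ so small that Lemma 7(a) gives $\log(w_{r+1}/w_r)\ge c_1\delta/2$ for $r_*\le r\le r_*+6\ell$. Put $W=\Pr[R\ge r_*+3\ell]$. Comparing $w_r$ with $w_{r+3\ell}$ yields

$$\Pr[r_*\le R<r_*+3\ell]\le e^{-c_1\delta\ell}\,W.\tag{8}$$

Set $m_1=\lceil\bar m(r_*+\ell)\rceil$ and $m_2=\lfloor\bar m(r_*+2\ell)\rfloor$. Let $F$ equal $0$ up to $m_1$, equal $1$ from $m_2$ on, and be linear in between. Our test function is

$$f(A)=F(|A|)\,\mathbf 1[A\in U].$$

Lemma 7(b) and (7) give $\pi(f^2)\ge W/2$.

A pair $(A,e)$ contributes to $\mathcal E(f)$ only if $A\in U$ and $|A|>m_1$. If $A-e\in U$, a contribution also requires $|A|\le m_2=O(n)$, and the squared difference is $O(\ell^{-2})$. If $A-e\notin U$, then $e$ is one of at most $n$ bridges. Therefore

$$\mathcal E(f)\le Cn\ell^{-2}\,\pi(U\cap\mathcal B_1)+n\,\pi(U\cap\mathcal B_2),$$

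where

$$\mathcal B_1=\{m_1<|A|\le m_2\},\qquad \mathcal B_2=\{|A|>m_1,\ A-e\notin U\text{ for some }e\}.$$

We bound the sums in (6) for these two sets.

- **Either set, $r<r_*$.** Write $r=r_*-j$ with $j\le2\eta n$. By Lemma 7(a), (8) and the choice of $\eta$, we have $w_r\le w_{r_*}e^{C_1j^3/n^2}\le We^{c_2j^2/n}$. By Lemma 7(b), the event $|A|>m_1$ has conditional probability at most $Ce^{-c_2(j+\ell)^2/n}$. These terms total at most $Cne^{-c_2\ell^2/n}W$.
- **The set $\mathcal B_1$, $r\ge r_*$.** By (8) and Lemma 7(b), the total is at most $(e^{-c_1\delta\ell}+Ce^{-c_2\ell^2/n})W$.
- **The set $\mathcal B_2$, $r\ge r_*$.** By (7) and (8), the total is at most $2e^{-cn}W$.

Since $\ell^2/n=\Theta(n\delta)=\Omega(n^{1/3})$, we obtain

$$\frac{\mathcal E(f)}{\pi(f^2)}\le Cn\ell^{-2}e^{-c_1\delta\ell}+Cn^2e^{-c\ell^2/n}\le\frac{C}{n\delta}\,e^{-cn\delta^{3/2}}.$$

For large $K$ we have $C/(n\delta)\le\sqrt\delta$, and (2) completes the proof. ∎

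*Proof of the lower bounds in Theorem 1.* At time $\frac12\log n$, with high probability more than $n^{3/2}/4$ edges of $X_t$ have never been updated. Since $\pi$ is dominated by $G(n,p)$, this gives $t_{mix}=\Omega(n^2\log n)$. That settles the range $\lambda\le\lambda_s-\delta_0$.

By [4] and monotonicity in $p$, we have $\pi(U)=o(1)$ uniformly for $\lambda\le\bar\lambda$. So if $T=\Omega(1)$ and $\Pr[\tau\le T]\le1/2$, then $t_{mix}=\Omega(n^2T)$.

Suppose $\lambda\ge\lambda_s+Kn^{-2/3}$. Put $\delta=\min\{\varepsilon,\delta_0\}=\Theta(\varepsilon)$ and $x=n\delta^{3/2}$. By Proposition 6 and monotonicity in $p$, we may take

$$T=\tfrac12\delta^{-1/2}e^{cx}=\tfrac12n^{1/3}x^{-1/3}e^{cx}=\Omega(n^{1/3}e^{cx/2}).$$

It remains to treat $\lambda_s-\delta_0\le\lambda\le\lambda_s+Kn^{-2/3}$. Put $\delta=\max\{\varepsilon,Kn^{-2/3}\}$ and $T=b\delta^{-1/2}$, where $0<b\le1$. At the parameter $\lambda_s+\delta$, the event $\{\tau\le T\}$ has probability at most $e^{-cn\delta^{3/2}}$. By Lemma 5, its probability at $\lambda$ is at most

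$$\frac{\log2+Cb\,n\delta^{3/2}}{cn\delta^{3/2}}\le\frac{\log 2}{cK^{3/2}}+\frac{Cb}{c}.$$

We may enlarge $K$ without changing $c$ or $C$. The bound is then at most $1/2$ for a small constant $b$. Hence $t_{mix}=\Omega(n^2\delta^{-1/2})$, as required. ∎

### 3.4 Proof of the Upper Bounds

**Proposition 8.** *There are constants $C,K>0$ with the following property. Let $1\le\lambda\le\bar\lambda$ and $Kn^{-2/3}\le\delta\le1$, and put $\lambda'=\min\{\lambda,\lambda_s-\delta\}$. Then the monotone coupling at $\lambda$ coalesces by time $C(\log n+\delta^{-1/2})$ with probability at least*

$$\tfrac14\exp\big(-Cn(\lambda-\lambda')^2\delta^{-1/2}\big).$$

A monotone reversible chain started from its top state has an increasing density with respect to $\pi$; see Peres and Winkler [12]. Feng, Guo and Zhang [7] combined this fact with the edge count to bound the mixing time for $q=2$ on general graphs. We use it to show that the edge count can fall slowly only where the mean field equation $\theta=\sigma_q(\lambda\theta)$ nearly holds. Deriving that equation by resampling a vertex is in the spirit of Chatterjee [5].

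For the next lemma, assume $1\le\lambda\le\lambda_s-\delta$ and $n^{-2/3}\le\delta\le1$. Put

$$\kappa=\frac{n(p-\hat p)}2=\Theta(1),\qquad u(m)=\frac{m-M\hat p}{n},\qquad \zeta=\frac1{n\delta^{3/2}}.$$

Let $d(m)$ be the distance from $u(m)$ to the nearest integer multiple of $\kappa\theta_s^2$. Allowing all multiples spares us from proving that the giant component is unique. Define $\psi(m)=1/(\delta+d(m)^2)$. Then

$$\psi(m)\le n\zeta,\qquad|\psi(m+1)-\psi(m)|\le\zeta.\tag{9}$$

When the argument of $u$, $d$ or $\psi$ is omitted, it is $|A|$.

Let $\nu=h\pi$ be a distribution with $h$ increasing. For $e\notin A$, the net flow of probability from $A+e$ to $A$ is

$$j_e(A)=\nu(A+e)(1-p_e)-\nu(A)p_e=(1-p_e)\,\pi(A+e)\,\big(h(A+e)-h(A)\big)\ge0.$$

Define the weighted total flow

$$J(\nu)=\frac1n\sum_A\sum_{e\notin A}j_e(A)\,\psi(|A|).$$

**Lemma 9.** *If $h$ is increasing and $\nu=h\pi$ is stochastically dominated by $G(n,(q+1)/n)$, then*

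$$\mathrm E_\nu\min\{u^2,1\}\le C\,(J(\nu)+\zeta).$$

*Proof.* All expectations are under $\nu$. By domination, $\mathrm E|A|=O(n)$ and $\mathrm E\deg(x)^2=O(1)$ for every vertex $x$.

Let $\theta_yn$ be the size of the component of $y$, and let $\theta_y^xn$ be its size after a vertex $x\ne y$ is deleted. Write $\phi(\theta)=\sigma_q(\lambda\theta)$ and

$$s=\frac1n\sum_y\theta_y,\qquad \Gamma=\frac1n\sum_y\big(\theta_y-\phi(\theta_y)\big),\qquad H=\frac1{n^2}\sum_{x\ne y}(\theta_y-\theta_y^x).$$

Sums over $x\ne y$ run over ordered pairs. Clearly $H\ge0$, and $\Gamma\ge0$ by (4).

*Step 1: the flow controls $\Gamma$ and $H$.* Fix $x$ and write $A=B\cup S$, where $S$ consists of the edges of $A$ at $x$. For $y\ne x$ let

$$\xi_{xy}=\mathbf 1[x\text{ is connected to }y]-\phi(\theta_y^x).$$

By Lemma 4, $\sum_S\pi(B\cup S)\xi_{xy}=0$ for each $B$. As $\xi_{xy}\le1$ and $h$ is increasing,

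$$\mathrm E[\psi(|B|)\xi_{xy}]\le\sum_{B,S}\psi(|B|)\,\pi(B\cup S)\big(h(B\cup S)-h(B)\big).\tag{10}$$

Fix an order on the edges at $x$, and list $S$ as $e_1<\dots<e_k$. Adding an edge multiplies $\pi$ by at most $v$. Telescoping therefore gives

$$\pi(B\cup S)\big(h(B\cup S)-h(B)\big)\le\frac1{1-p}\sum_{i=1}^kv^{k-i}\,j_{e_i}\big(B\cup\{e_1,\dots,e_{i-1}\}\big).$$

When we sum over $S$, each flow $j_e(A)$ with $e\ni x$ receives a coefficient of at most $(1+v)^{n-2}/(1-p)\le e^\lambda$. By (9), the right side of (10) is at most

$$e^\lambda\sum_{e\ni x}\sum_{A\not\ni e}j_e(A)\big(\psi(|A|)+\zeta\deg_A(x)\big).$$

Since $j_e(A)\le\nu(A+e)$, the terms containing $\zeta$ total $O(\zeta\,\mathrm E\deg(x)^2)=O(\zeta)$. Replacing $\psi(|B|)$ by $\psi(|A|)$ on the left of (10) also costs $O(\zeta)$.

Now $\phi'\ge c$ on $[0,1]$, so $n^{-2}\sum_{x\ne y}\xi_{xy}\ge\Gamma+cH-1/n$. Averaging over pairs and using (9) gives

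$$\mathrm E[\psi\,(\Gamma+H)]\le C(J+\zeta).\tag{11}$$

*Step 2: the flow ties the edge count to the component sizes.* Let $z=u-\kappa s$. The number of pairs $e$ whose endpoints are connected in $A-e$ is $n^2s/2+O(n)$, because $A$ has fewer than $n$ bridges. Hence

$$|A|-\sum_ep_e(A)=nz+O(1).$$

Let $\chi(z)$ be the point of $[-1,1]$ nearest to $z$, and put $g(A)=\psi\,\chi(z)$. The flows are nonnegative and $g\le\psi$, so

$$nJ\ge\sum_A\sum_{e\notin A}j_e(A)g(A)=\mathrm E\Big[g(A)\Big(|A|-\sum_ep_e\Big)\Big]+\mathrm E\sum_{e\in A}(1-p_e)\big(g(A-e)-g(A)\big).$$

By (9),

$$|g(A-e)-g(A)|\le2\zeta+\kappa\psi\,\big(s(A)-s(A-e)\big).$$

For fixed $y$, map each bridge in the component of $y$ to its endpoint $x$ on the side away from $y$. This map is injective, and deleting the bridge lowers $\theta_y$ by $\theta_y-\theta_y^x$. Thus $\sum_{e\in A}(s(A)-s(A-e))\le nH$. Combining these estimates with (11),

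$$\mathrm E[\psi\,z\chi(z)]\le J+\kappa\,\mathrm E[\psi H]+O(\zeta)\le C(J+\zeta).\tag{12}$$

*Step 3: a pointwise bound.* Write $\theta_{\mathcal C}=|\mathcal C|/n$ for each component $\mathcal C$. Then $s=\sum_{\mathcal C}\theta_{\mathcal C}^2$, and (4) gives

$$1\ge\Gamma\ge c\sum_{\mathcal C}\theta_{\mathcal C}^2\big(\delta+(\theta_{\mathcal C}-\theta_s)^2\big).$$

In particular, $\delta s\le C\Gamma$. Components with $\theta_{\mathcal C}\le\theta_s/2$ contribute at most $C\Gamma$ to $s$. There are at most $2/\theta_s$ other components, and each has $|\theta_{\mathcal C}^2-\theta_s^2|\le C\sqrt\Gamma$. So $s$ is within $C\sqrt\Gamma$ of an integer multiple of $\theta_s^2$.

If $|z|\le1$, it follows that both $d^2$ and $\delta u^2$ are at most $C(\Gamma+z^2)$. If $|z|>1$, then $z\chi(z)>1$, while $\delta+d^2$ is bounded. In either case,

$$\min\{u^2,1\}\le C\,\psi\,\big(\Gamma+z\chi(z)\big).$$

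Take expectations and apply (11) and (12). ∎

*Proof of Proposition 8.* We run $(X_t,Y_t)$ in three phases, with parameters $\lambda$, $\lambda'$ and $\lambda$. Their lengths are deterministic and are $\log n$, $O(\delta^{-1/2})$ and $O(\log n)$, respectively.

We show that, under this schedule, $X_t=Y_t$ at some time with probability at least $1/2$. Lemma 5 then gives the stated probability for the same event at the constant parameter $\lambda$. On that event, all copies of the chain coalesce.

*Phase 1: burn-in.* Let $t_0=\log n$. An edge of $X_t$ has either never been updated, or its latest uniform number was at most $q/n$. So for all $t\ge t_0$, the graph $X_t$ is dominated by $G(n,(q+1)/n)$.

Write $P_t$ for the transition kernel at $\lambda$. By reversibility, the density of $X_{t_0}$ with respect to $\pi_\lambda$ is $A\mapsto P_{t_0}(A,E)/\pi_\lambda(E)$, which is increasing. The ratio $\pi_\lambda/\pi_{\lambda'}$ is also increasing, and hence so is the density with respect to $\pi_{\lambda'}$.

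*Phase 2: the edge count falls.* We use the notation of Lemma 9 with parameter $\lambda'$. By reversibility and monotonicity, the law $\nu_t$ of $X_t$ keeps an increasing density. Let $\Psi(m)=\frac1n\sum_{0\le i<m}\psi(i)$. By the definition of the flows,

$$\frac d{dt}\mathrm E\,\Psi(|X_t|)=-J(\nu_t).$$

Each period of $\psi$ has length $\Theta(n)$ and contributes $O(\delta^{-1/2})$ to $\Psi$. Thus $\mathrm E\,\Psi(|X_{t_0}|)=O(\delta^{-1/2})$. Integrating Lemma 9, for any $T_1>0$ we find a deterministic time $t_1\in[t_0,t_0+T_1]$ at which

$$\mathrm E\min\{u^2,1\}\le C\Big(\frac{\delta^{-1/2}}{T_1}+K^{-3/2}\Big).$$

We end the phase at $t_1$.

Let $D_t=|X_t\setminus Y_t|$, and let $\alpha\in(0,1)$ be the constant chosen in Phase 3. Take $K$ and $T_1\sqrt\delta$ to be large constants. Then $u(|X_{t_1}|)\le\alpha/20$ with probability at least $9/10$. The graph $Y_{t_1}$ has edge probability at least $(1-1/n)\hat p$, so $|Y_{t_1}|\ge M\hat p-o(n)$ with high probability. Therefore the event

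$$\mathcal G=\{D_{t_1}\le\alpha n/10\}$$

has probability at least $9/10-o(1)$.

*Phase 3: coalescence.* At each time, $Y_t$ is an Erdős–Rényi graph of mean degree at most $\bar\lambda/q+o(1)<1$. Explore its components one after another. Their sizes are dominated by the total sizes of $n$ independent sub-critical branching processes, which have bounded moments of every order. By a fourth moment bound, there is a constant $L$ such that

$$\sum_{\mathcal C\text{ of }Y_t}|\mathcal C|^3\le Ln\tag{13}$$

with probability $1-O(n^{-2})$.

As in [1], we bound the effect of the extra edges by letting them merge the largest components. They touch at most $2D_t$ components of $Y_t$. Under (13), Hölder's inequality gives

$$\sum_{\mathcal C\text{ of }X_t}|\mathcal C|^2\le Ln+(2D_t)^{4/3}(Ln)^{2/3}.$$

A new edge of $X_t\setminus Y_t$ can arise only inside a component of $X_t$. So $D_t$ increases at rate at most $p$ times this sum. For a small constant $\alpha$, this rate is at most $qL+D_t/4$ whenever $D_t\le\alpha n$ and (13) holds. The rate is always at most $pM=O(n)$. On the other hand, $D_t$ decreases at rate at least $(1-p)D_t\ge3D_t/4$.

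Set $b_i=4/i$ for $i\ge4qL$. For smaller $i\ge1$, define $b_i$ by the downward recursion

$$\tfrac34\,i\,b_i=1+(qL+i/4)\,b_{i+1}.$$

Let $\Phi(j)=\sum_{i=1}^jb_i$. The $b_i$ are bounded and $\Phi(n)=O(\log n)$. When $1\le D_t\le\alpha n$ and (13) holds, $\Phi(D_t)$ has drift at most $-1$ and $D_t$ has drift at most $qL$. Failure of (13) adds $O(1/n)$ to each expected drift.

Let $\tau'$ be the time from $t_1$ until $D_t=0$ or $D_t>\alpha n$. Let $T_2$ be a large constant times $\log n$. Optional stopping gives

$$\mathrm E[(\tau'\wedge T_2)\mathbf 1_{\mathcal G}]\le\Phi(n)+O(T_2/n),\qquad \mathrm E[D_{t_1+(\tau'\wedge T_2)}\mathbf 1_{\mathcal G}]\le\alpha n/10+O(T_2).$$

The first bound shows that $\mathcal G\cap\{\tau'>T_2\}$ has probability at most $1/10$. The second bounds by $1/10+o(1)$ the probability that $\mathcal G$ holds and the process exits above $\alpha n$ within time $T_2$. Hence $D_t$ reaches $0$ by time $t_1+T_2$ with probability at least $7/10-o(1)\ge1/2$. ∎

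*Proof of the remaining claims in Theorem 1.* If $\lambda\le\lambda_s-Kn^{-2/3}$, apply Proposition 8 with $\delta=\min\{1,\varepsilon\}$. Then $\lambda'=\lambda$, and (1) gives $t_{mix}=O(n^2(\log n+\varepsilon^{-1/2}))$.

Otherwise take $\delta=\min\{1,\max\{\varepsilon,Kn^{-2/3}\}\}$. Then $\lambda-\lambda'=O(\delta)$, and (1) gives $t_{mix}\le Cn^{7/3}e^{Cn\delta^{3/2}}$. These two estimates cover all the upper bounds.

Finally, suppose $\varepsilon=O(n^{-2/3})$ and fix $b>0$. Apply Proposition 8 with $\delta=K'n^{-2/3}$, for a large constant $K'$ depending on $b$. All copies coalesce within $bn^{7/3}$ steps with probability bounded away from $0$. The worst-case distance to $\pi$ after that many steps is therefore bounded away from $1$. Since $t_{mix}=\Omega(n^{7/3})$ and $b$ is arbitrary, there is no cutoff. ∎

## 4 Contributions

For every real $q>2$, we have located the end of the $O(n^2\log n)$ regime that begins with the theorem of [1]. It lies at distance of order $1/\log^2n$ below $\lambda_s$. At $\lambda_s$ the mixing time is $\Theta(n^{7/3})$, although a typical configuration there has only logarithmic components. Our upper bounds hold for the monotone coupling used in [1], so that coupling is optimal up to a constant factor for $1\le\lambda\le\lambda_s$.

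The argument needs no Markovian projection of the dynamics. It uses an equilibrium barrier on one side of the threshold, a bound on the flow of edges on the other, and the relative entropy between the two processes. This may be useful for other monotone chains near the onset of metastability.

The two constants in the exponent in Theorem 1(iii) are not shown to match. We also do not treat $\lambda\ge\lambda_c$, and in particular the other endpoint $\lambda=q$ of the slow interval.
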